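# Joint Low-Rank Factorizations with Shared and Unshared Components: The Communication Cost of Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider two complex tensors with n×n slices that contain the same random rank-one components, together with independent, unstructured Gaussian unshared components. Each tensor is stored at its own site, which knows only the span of its slices. We ask how many bits the sites must exchange to find a shared component. If there is one shared component and some site has fewer than (n−1)² unshared components, that site can find it alone. We prove that as soon as both sites have at least (n−1)² unshared components, Ω(n³) bits are needed, even to obtain a constant correlation with a shared factor. The bound holds for any number of shared components, any number of rounds and unlimited local computation. For one shared component and fixed accuracy it is attained by a single message, provided that the total number of unshared components stays a constant multiple of n below the identifiability limit. In that case the shared component has only 2n−2 parameters, yet no method improves by more than a constant factor on transmitting a whole subspace.**

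***Index Terms*—Coupled decompositions, shared and unshared components, data fusion, joint dimensionality reduction, communication lower bounds, random bilinear systems.**

## I. Introduction

Coupled decompositions are used in data fusion because several data sets can reveal components that none of them determines alone [2], [3]. Sørensen and Sidiropoulos [1] proposed a model in which two matrices share rank-one structured components and also contain unstructured unshared ones. They showed that using the common subspace and the rank-one structure together relaxes the identifiability conditions, and they proposed a joint dimensionality reduction and fitting method. Their problem amounts to finding the rank-one matrices in an intersection of two subspaces. Guarantees for finding such matrices in a given subspace have since been obtained in [4], [5]. These methods assume that the data are available in one place. When the data are collected at different sites, one would rather exchange short summaries or run a cheap distributed iteration, as has been done for canonical correlation analysis [6].

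In this paper we determine how far the approach of [1] can be improved in this direction. Section II describes the Gaussian model, in which each site knows only the range of its matrix. In Section III we prove that, for $n\times n$ slices and at least $(n-1)^2$ unshared components per site, every protocol needs $\Omega(n^3)$ bits (Theorem 1). For one shared component, this is exactly the regime in which coupling is needed for uniqueness. A matching protocol for one shared component, valid away from the identifiability limit, is given in Theorem 2.

To our knowledge, no communication lower bound was available for this model. The closest result is due to Dagan, Kur and Shamir [7]. They show that finding an *unstructured* vector in the intersection of two random subspaces of $\mathbb R^d$ takes $\Omega(d^2)$ bits of *one-way* communication. This does not apply once the vector is known to have rank one. Memory lower bounds for streams of fresh random equations are known for quadratic equations over $\mathbb F_2$, where they are cubic [8], and for real linear equations [9], [10]. Communication bounds for noisy tensor estimation from many samples are given in [11]. In our setting the data are exact, interaction is unrestricted, and one more equation at either site would already reveal a single shared component.

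Three known ideas enter the proof. As in Klartag and Regev [12], the bound is derived from a sampling property of a random subspace. Stopping a protocol when a candidate first becomes too likely follows [8], [13]. We also use Gaussian decoupling [14]. The main new step is the sampling property itself (Lemma 3), which holds for the roots of a random bilinear system with failure probability $e^{-\Omega(n^3)}$. We begin by reviewing the formula used to count these roots.

### A. Roots of a random bilinear system

Put $D=2n-2$. Let $\Sigma$ be the set of vectors $x=a\otimes b$ with unit $a,b\in\mathbb C^n$, taken up to phase. It has complex dimension $D$, and $\mu$ denotes its uniform probability measure. Let $\mathbb P_0$ be the law of a $D\times n^2$ matrix $G$ with independent standard complex Gaussian entries. Let $\mathbb P_x$ be the law of $G(I-xx^H)$, which is $\mathbb P_0$ conditioned on $Gx=0$.

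A *root* of $G$ is a point $x\in\Sigma$ with $Gx=0$. Almost surely there are $\binom{2n-2}{n-1}$ roots. At a root $x=a\otimes b$, let $G_x$ be the $D\times D$ matrix of the map $(u,v)\mapsto G(u\otimes b+a\otimes v)$ on $a^\perp\times b^\perp$, in orthonormal coordinates. Give the root the weight
$$w(G,x)=((n-1)!)^2/|\det G_x|^2 .$$

We use the weighted Kac–Rice formula, which is the coarea formula on the manifold of systems and their roots [15, Ch. 6], [16, Ch. 13]. Let $\Phi\ge0$ be a Borel function that vanishes when the columns of $V=[x_1,\dots,x_t]$ are linearly dependent. Since $\Sigma$ has volume $\pi^D/((n-1)!)^2$, the formula reads
$$\mathbb E_0\sum_{\text{roots }x_1,\dots,x_t}\Phi(G,V)\prod_{i=1}^t w(G,x_i)=\int\det(V^HV)^{-D}\,\mathbb E_0[\Phi(G,V)\mid GV=0]\,d\mu^t. \tag{1}$$
Here $\det(V^HV)^{-D}$ is $\pi^{Dt}$ times the density of $GV$ at zero.

Throughout, $P_S$ is the orthogonal projector onto $S$, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ is an absolute constant that may change between occurrences. The dimension $n$ is taken large in terms of all fixed constants.

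## II. Joint low-rank factorizations at two sites

Following [1], consider $R_1\ge1$ shared and $R_{2,1}+R_{2,2}$ unshared components:
$$X^{(j)}=[A\odot B,\;M^{(2,j)}]\,C^{(j)\mathsf T}\in\mathbb C^{n^2\times(R_1+R_{2,j})},\qquad j=1,2. \tag{2}$$
The columns of $A\odot B$ are $a_r\otimes b_r$, the matrices $C^{(j)}$ are nonsingular, and $R_1+R_{2,j}\le n^2$. We draw the entries of $A$, $B$, $M^{(2,1)}$ and $M^{(2,2)}$ independently from the standard complex Gaussian distribution.

Because $C^{(j)}$ is unconstrained in [1], identifiability depends only on $U_j=\operatorname{range}(X^{(j)})$. We accordingly assume that site $j$ knows only $U_j$. Equivalently, $C^{(j)}$ is such that $X^{(j)}$ is a uniformly random orthonormal basis of $U_j$.

In an *$L$-bit protocol* the sites exchange at most $L$ bits, in any number of rounds. Each bit is a Borel function of the sender's data, the earlier bits, and shared or private randomness. At the end one site outputs an estimate.

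Suppose for the moment that $R_1=1$, and write $c_j=n^2-1-R_{2,j}$. Then $U_j$ is cut out by $c_j$ random equations satisfied by the shared component $x$. Any other point of $\Sigma$ satisfies them only under $c_j$ independent conditions. Hence $x$ is almost surely the only rank-one point of $U_j$ if $c_j>D$, that is, if $R_{2,j}<(n-1)^2$. This is the known threshold for one subspace; see [5]. If $c_j\le D$, there are other rank-one points in $U_j$. The same count shows that the two sites together identify $x$ when $c_1+c_2>D$.

Our interest is therefore in the regime
$$R_{2,1}\ge(n-1)^2,\qquad R_{2,2}\ge(n-1)^2. \tag{3}$$

## III. Communication needed to recover the shared components

The hardest case of the lower bound is equality in (3) with $R_1=1$. Each site then has exponentially many rank-one candidates, and the task is to find the common one. Sections III-A to III-C show that the candidates of one site are too evenly spread to be summarized. Section III-D applies this to protocols, and Section III-E gives the upper bound.

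Call $G$ *regular* if, for every unit $u\in\mathbb C^n$, both $D\times n$ matrices $G(u\otimes I)$ and $G(I\otimes u)$ satisfy
$$\|\cdot\|^2\le C_0n,\qquad \|\cdot\|_F^2\ge Dn-C_0n^{3/2}. \tag{4}$$
Standard net arguments [17, Ch. 4] give an absolute constant $C_0\ge1$ for which $G$ is regular with $\mathbb P_0$-probability at least $1-e^{-n}$. Fix
$$\xi=1/256,\qquad \eta=\xi^2/(20C_0).$$

### A. The roots avoid every small subspace

We first show that the roots of a typical system carry little weight near any subspace of small dimension.

*1) Discarding exceptional roots:* Call a root $x$ *good* if $w(G,x)\le2^{-n}$ and every other root $x'$ satisfies $1-|x^Hx'|^2\ge e^{-3n}$. Let $Z_G$ be the measure that puts mass $w(G,x)$ on each good root.

Under $\mathbb P_x$, the matrix $G_x$ is standard Gaussian. Thus $|\det G_x|^2$ is a product of independent Gamma variables with shapes $1,\dots,D$. Since $\Gamma(j-\frac12)/\Gamma(j)\le(j-1)^{-1/2}$ for $j\ge2$,
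$$\mathbb E_x\,w^{1/2}\le\sqrt\pi\,(n-1)!/\sqrt{(2n-3)!}\le8n2^{-n}.$$
So $w>2^{-n}$ has probability at most $8n2^{-n/2}$.

The least singular value of $G_x$ is below $e^{-n}$ with probability at most $De^{-2n}$ [18]. By (4), except with probability $e^{-n}$, we also have $\|G(u\otimes v)\|\le\sqrt{C_0n}\|u\|\|v\|$ for all $u\perp a$ and $v\perp b$. Outside these two exceptional events, consider another root $x'$ that is not orthogonal to $x$. It is a multiple of $(a+u)\otimes(b+v)$ with $u\perp a$ and $v\perp b$. With $r=\|(u,v)\|>0$,
$$e^{-n}r\le\|G_x(u,v)\|=\|G(u\otimes v)\|\le\sqrt{C_0n}\,r^2 .$$
Consequently $1-|x^Hx'|^2\ge r^2/(1+r^2)\ge e^{-3n}$. Altogether, $x$ fails to be good with $\mathbb P_x$-probability at most $9n2^{-n/2}$.

*2) Second moments:* For $0\le k\le n/10$, put $\rho_k=\int(xx^H)^{\otimes k}\,dZ_G$, so that
$$\|\rho_k\|_F^2=\iint|x^Hx'|^{2k}\,dZ_G\,dZ_G .$$
By (1) with $t=1$, the diagonal contributes at most $2^{-n}$ in expectation. For the remaining pairs we use (1) with $t=2$. Their separation gives
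$$(1-|x^Hx'|^2)^{-D}\le e^3(1-|x^Hx'|^2)^{-D+1/n}.$$
Under $\mu^2$ we have $|x^Hx'|^2=qq'$, where $q,q'$ are independent with density $(n-1)(1-q)^{n-2}$. Moreover $(1-qq')^2\ge(1-q^2)(1-q'^2)$. The off-diagonal contribution is therefore at most
$$e^3\Big[n\int_0^1q^k(1-q)^{-1+\frac1{2n}}(1+q)^{-(n-1)+\frac1{2n}}\,dq\Big]^2\le e^3\big[2n^2(k/n)^k\big]^2 .$$
Here we bounded the power of $1+q$ by $e^{-nq/2}$ and used $q^ke^{-nq/2}\le(k/n)^k$. Since $2^{-n}\le(k/n)^{2k}$, we obtain (with $0^0=1$)
$$\mathbb E_0\|\rho_k\|_F^2\le82n^4(k/n)^{2k}. \tag{5}$$

*3) All subspaces at once:* Take $k=\lfloor\kappa_1n\rfloor$ for a small constant $\kappa_1\le1/10$. Let $\Pi$ project onto the span of the vectors $x^{\otimes k}$, $x\in\Sigma$. Its rank is $N=\binom{n+k-1}{k}^2\le(2en/k)^{2k}$, and Schur's lemma gives $\int(xx^H)^{\otimes k}d\mu=\Pi/N$.

Call $G$ *typical* if it is regular and $N\|\rho_k\|_F^2\le100^k$. By (5) and Markov's inequality,
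$$\mathbb P_0(G\text{ is not typical})\le e^{-n}+82n^4(0.3)^k. \tag{6}$$

Let $P$ be an orthogonal projector of rank at most $kn$. The function $\|P(a\otimes b)\|$ has mean square at most $k/n$ and is 1-Lipschitz in each factor. Concentration on the two spheres [17, Ch. 5] gives $\int\|Px\|^{2k}d\mu\le(Ck/n)^k$. Since $0\preceq\Pi P^{\otimes k}\Pi\preceq I$, a typical $G$ satisfies
$$\int\|Px\|^{2k}dZ_G\le\|\rho_k\|_F\,\big(\operatorname{tr}\Pi P^{\otimes k}\Pi\big)^{1/2}\le10^k(Ck/n)^{k/2}.$$
Fix $\kappa_1$ so that $10\sqrt{C\kappa_1}\le\eta/e$. Markov's inequality then gives $Z_G(\|Px\|^2>\eta)\le e^{-k}$.

Finally, let $x\sim\mu$ and $G\sim\mathbb P_x$. By (1), the probability that $x$ is good but $G$ is not typical equals $\mathbb E_0[Z_G(\Sigma)\mathbf 1_{\text{not typical}}]$. This is bounded by Cauchy–Schwarz, using (6) and (5) with $k=0$. Taking $\kappa=\min(\eta,\kappa_1/2)$, we have proved the following.

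**Lemma 1:** There is an absolute constant $0<\kappa\le\eta$ with these properties.

1. If $G$ is typical and $P$ is an orthogonal projector of rank at most $\kappa n^2$, then $Z_G(\|Px\|^2>\eta)\le e^{-\kappa n}$.
2. If $x\sim\mu$ and $G\sim\mathbb P_x$, then with probability at least $1-e^{-\kappa n}$ the matrix $G$ is typical and $x$ is a good root.
3. $\mathbb E_0Z_G(\Sigma)^2\le82n^4$.

### B. Knowing the system on a small subspace reveals little

We next bound the density of roots when $G$ is known on a small subspace. The part of that subspace which is aligned with the two tensor modes needs separate treatment.

Fix $0<\zeta\le\eta$ and subspaces $\mathcal A,\mathcal B\subset\mathbb C^n$ of dimension $m\le\zeta n$. Put
$$S=\mathcal A\otimes\mathbb C^n+\mathbb C^n\otimes\mathcal B .$$
Assume that $G$ is *regular on $S$*: condition (4) holds for $G(u\otimes I)$ with unit $u\in\mathcal A$, and for $G(I\otimes u)$ with unit $u\in\mathcal B$. This depends only on $GP_S$.

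Let $Q$ be an orthogonal projector and $T$ a $D\times n^2$ matrix, both vanishing on $S$. Define $W=GP_S+T$ and
$$\theta(x)=\|P_Sx\|^2+\|Qx\|^2,\qquad \ell(x)=(1-\theta(x))^{-D}\exp\Big(-\frac{\|Wx\|^2}{1-\theta(x)}\Big). \tag{7}$$
For independent $g,h\sim\mathcal{CN}(0,I/n)$, put
$$\psi_T(a,b)=\mathbb E\big[\|T(a\otimes h)\|^2+\|T(g\otimes b)\|^2+\|T(g\otimes h)\|^2\big],$$
and define $\psi_Q$ likewise. The three vectors inside this expectation are uncorrelated. We write $\psi_T(x)$ when $a,b$ are the unit factors of $x$. Our aim is to bound $\ell$ on
$$\Omega=\{x:\ \theta(x)\le\eta,\ \psi_Q(x)\le\zeta,\ \psi_T(x)\le\zeta n\}.$$

In the next two steps we generate $x\sim\mu$ by normalizing $a\otimes b$, where $a,b,g,h$ are independent $\mathcal{CN}(0,I/n)$. Let $\mathcal N$ be the event that $\|a\|^2,\|b\|^2\in[1-\xi,1+\xi]$. It is independent of $x$ and has probability at least $1/2$. On $\mathcal N$ we have $\psi_T(a,b)\le2\psi_T(x)$, and likewise for $Q$.

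*1) The projection $Qx$ has a light tail:* Let $\lambda\ge3200\zeta$. Put $z=Q(a\otimes b)$ and $z^\pm=Q((a\pm g)\otimes(b\pm h))$. Suppose that $\mathcal N$ holds, $x\in\Omega$ and $\|Qx\|^2\ge\lambda$. Then
$$\mathbb E_{g,h}\|z^\pm-z\|^2=\psi_Q(a,b)\le2\zeta\le\|z\|^2/400 .$$
With probability at least $1/2$ over $g,h$, both $z^+$ and $z^-$ are thus within $\|z\|/10$ of $z$. In that case $a'=(a+g)/\sqrt2$ and $b'=(b+h)/\sqrt2$ satisfy
$$\operatorname{Re}\frac{(z^-)^H(a'\otimes b')}{\|z^-\|}=\operatorname{Re}\frac{(z^-)^Hz^+}{2\|z^-\|}\ge0.35\|z\|\ge\frac{\sqrt\lambda}{6}.$$
The pair $(a',b')$ is independent of $z^-$. For a fixed unit vector $e$, viewed as a matrix with singular values $s_i$,
$$\mathbb E\exp\big(n\operatorname{Re}e^H(a'\otimes b')\big)=\prod_i(1-s_i^2/4)^{-1}\le4/3 .$$
Markov's inequality, with a factor $2$ for $\mathcal N$ and a factor $2$ for $g,h$, gives
$$\mu\big(\Omega\cap\{\|Qx\|^2\ge\lambda\}\big)\le6e^{-n\sqrt\lambda/6}\qquad(\lambda\ge3200\zeta). \tag{8}$$

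*2) The term $Tx$ cannot cancel $GP_Sx$:* Write $a=\alpha+a_1$ and $b=\beta+b_1$, where $\alpha=P_{\mathcal A}a$ and $\beta=P_{\mathcal B}b$. Put
$$\tilde a=\sqrt\xi\,a+\sqrt{1-\xi}\,g,\qquad \tilde b=\sqrt\xi\,b+\sqrt{1-\xi}\,h,$$
$$y=G(\alpha\otimes\beta+\alpha\otimes b_1+a_1\otimes\beta)+\xi^{-1}T(\tilde a\otimes\tilde b).$$
The first term of $y$ is $GP_S(a\otimes b)$. Expanding the second term shows that
$$\mathbb E_{g,h}\|y-W(a\otimes b)\|^2\le\xi^{-2}\psi_T(a,b). \tag{9}$$

Condition on $\tilde a,\tilde b,\alpha,\beta$. Then $a_1$ and $b_1$ are independent Gaussian vectors, with variance $(1-\xi)/n$ in each direction of $\mathcal A^\perp$ and $\mathcal B^\perp$, respectively. So $y$ is Gaussian. With $\tilde s^2=\|\alpha\|^2+\|\beta\|^2$, regularity on $S$ shows that its covariance $\Gamma$ satisfies
$$\|\Gamma\|\le C_0\tilde s^2,\qquad \operatorname{tr}\Gamma\ge(1-\xi)\tilde s^2(D-C_0\sqrt n-C_0m)\ge(1-2\xi)D\tilde s^2 .$$
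Whatever the mean of $y$, for $\omega>0$ we have
$$\mathbb Ee^{-\omega\|y\|^2}\le\det(I+\omega\Gamma)^{-1}\le e^{-\omega(1-\omega\|\Gamma\|/2)\operatorname{tr}\Gamma}.$$
Taking $\omega=\xi/\|\Gamma\|$ gives
$$\mathbb P\big(\|y\|^2<(1-3\xi)D\tilde s^2\big)\le e^{-\xi^2n/(2C_0)}=e^{-10\eta n}. \tag{10}$$

Let $s^2(x)$ be the value of $\tilde s^2$ for the unit factors of $x$. Let $\Omega_0$ consist of the points of $\Omega$ that violate
$$\|Wx\|^2\ge(1-7\xi)Ds^2(x)-8\zeta n/\xi^3. \tag{11}$$
Suppose that $\mathcal N$ holds and $x\in\Omega_0$. By (9), with probability at least $1/2$ over $g,h$ we have $\|y-W(a\otimes b)\|^2\le4\zeta n/\xi^2$. It follows that
$$\|y\|^2\le(1+\xi)^3\|Wx\|^2+8\zeta n/\xi^3<(1-4\xi)Ds^2(x)\le(1-3\xi)D\tilde s^2 .$$
Comparing with (10), we get $\mu(\Omega_0)\le4e^{-10\eta n}$. Since $\ell\le e^{4\eta n}$ on $\Omega$,
$$\int_{\Omega_0}\ell\,d\mu\le e^{-\eta n}. \tag{12}$$

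*3) Combining the two estimates:* On $\Omega$ we have $-\log(1-\theta)\le(1+\xi)\theta$ and $\theta\le s^2+\|Qx\|^2$. By (11), the leading terms in $s^2$ cancel on $\Omega\setminus\Omega_0$:
$$\log\ell\le16\xi n s^2+4n\|Qx\|^2+8\zeta n/\xi^3 .$$
Since $128\xi=1/2$, Cauchy–Schwarz yields
$$\int_{\Omega\setminus\Omega_0}\ell^4d\mu\le e^{C\zeta n}\Big(\int e^{ns^2/2}d\mu\Big)^{1/2}\Big(\int_\Omega e^{32n\|Qx\|^2}d\mu\Big)^{1/2}.$$
The variable $s^2$ is a sum of two independent Beta$(m,n-m)$ variables. Each has $j$th moment at most $m(m+1)\cdots(m+j-1)/n^j$, so the first integral is at most $4^m$.

For the second integral, note that $\|Qx\|^2\le\eta$ on $\Omega$ and that $32\lambda\le\sqrt\lambda/6$ for $\lambda\le\eta$. Integrating the tail bound (8) bounds it by $e^{C\zeta n}+192n$. Hölder's inequality and (12) now give the following.

**Lemma 2:** There is an absolute constant $C_1\ge1$ such that, in the setting of this subsection, every Borel set $Y\subset\Sigma$ satisfies
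$$\int_{Y\cap\Omega}\ell\,d\mu\le e^{C_1\zeta n}\mu(Y)^{3/4}+e^{-\eta n}.$$

### C. The roots sample every fixed set

Fix $0<\delta\le\kappa/21$ and a Borel set $Y\subset\Sigma$. Put
$$\tau=\tau(Y)=e^{\delta n}\mu(Y)^{3/4}+e^{-20\delta n}.$$
Let $\mathcal E$ be the set of typical $G$ with $Z_G(Y)\ge\tau$. We bound $\mathbb P_0(\mathcal E)$ by counting tuples of roots in $Y$, of length proportional to $n^2$. Set
$$\zeta=\delta/(2C_1),\qquad m=\lfloor\zeta n\rfloor,\qquad t=\lfloor\zeta mn/40\rfloor .$$

*1) Choosing the subspace $S$:* For $G\in\mathcal E$, let $\nu$ be the restriction of $Z_G$ to $Y$, normalized to mass one. The matrix $\mathbb E_\nu aa^H$ has trace one, so its $(m+1)$th eigenvalue is at most $1/m$.

Fix a family of $e^{O(n^2\log n)}$ subspaces of dimension $m$ whose projectors form a $1/n$-net in spectral norm. By approximating the leading eigenspaces, we find members $\mathcal A,\mathcal B$ with
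$$\|P_{\mathcal A^\perp}\mathbb E_\nu[aa^H]P_{\mathcal A^\perp}\|\le2/m,\qquad \|P_{\mathcal B^\perp}\mathbb E_\nu[bb^H]P_{\mathcal B^\perp}\|\le2/m. \tag{13}$$
Fix one pair from the family and define $S$ as before. Let $\mathcal E'\subset\mathcal E$ be the set of matrices for which this pair satisfies (13).

If $T$ vanishes on $S$, then $\mathbb E_h\|T(a\otimes h)\|^2=a^HMa/n$, where $M\succeq0$ vanishes on $\mathcal A$ and has trace $\|T\|_F^2$. The same holds in the other mode. Hence, for $G\in\mathcal E'$,
$$\mathbb E_\nu\psi_T\le5\|T\|_F^2/(mn). \tag{14}$$
This bound applies equally to a projector that vanishes on $S$.

*2) Admissible tuples:* Given $GP_S$ and $x_1,\dots,x_{i-1}$, let $Q_i$ project onto the span of $P_{S^\perp}x_1,\dots,P_{S^\perp}x_{i-1}$. Let $T_i$ be the matrix determined by
$$T_i=T_iQ_i,\qquad (GP_S+T_i)x_j=0\quad(j<i).$$
Define $W_i,\theta_i,\ell_i$ from $Q_i,T_i$ as in (7). Call a tuple $(x_1,\dots,x_t)$ *admissible* if, for every $i$,
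$$x_i\in Y,\qquad \theta_i(x_i)\le\eta,\qquad \psi_{Q_i}(x_i)\le\frac{40t}{mn},\qquad \psi_{T_i}(x_i)\le\frac{40\|T_i\|_F^2}{mn}. \tag{15}$$
The second condition keeps the vectors $P_{S^\perp}x_i$ independent, so the recursion is well defined. Admissibility depends on $G$ only through $GP_S$.

Let $G\in\mathcal E'$ and fix an admissible prefix. The projector $P_S+Q_i$ has rank at most $2mn+t\le\kappa n^2$. By Lemma 1, the second condition in (15) fails with $\nu$-probability at most $e^{-\kappa n}/\tau\le1/4$. By (14), each of the last two fails with $\nu$-probability at most $1/8$. Therefore
$$Z_G^{\otimes t}(\text{admissible tuples})\ge(\tau/2)^t. \tag{16}$$

*3) Their expected weight:* Condition on $GP_S$ and on $Gx_j=0$ for $j<i$. Then $Gx_i$ is Gaussian with mean $W_ix_i$ and covariance $(1-\theta_i(x_i))I$. Its density at zero is $\pi^{-D}\ell_i(x_i)$. Combining (1) and (16),
$$(\tau/2)^t\,\mathbb P_0(\mathcal E')\le\mathbb E_0\Big[\mathbf 1_{G\text{ regular on }S}\int_{\text{admissible}}\prod_{i=1}^t\ell_i(x_i)\,d\mu^t\Big]. \tag{17}$$

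Passing from $Q_i$ to $Q_{i+1}$ adds one unit direction, which $T_{i+1}$ maps to $-W_ix_i/\sqrt{1-\theta_i(x_i)}$. Thus
$$\|T_{i+1}\|_F^2=\|T_i\|_F^2+\frac{\|W_ix_i\|^2}{1-\theta_i(x_i)},\qquad\text{and so}\qquad \prod_{i=1}^t\ell_i(x_i)\le e^{4\eta nt-\|T_{t+1}\|_F^2}.$$
Tuples with $\|T_{t+1}\|_F^2>nt$ therefore contribute at most $e^{-nt/2}$ to the integral in (17).

For every other admissible tuple, $\|T_i\|_F^2\le nt$ for all $i$. By (15), $x_i$ then lies in the set $\Omega$ belonging to $Q_i,T_i$. Integrate over $x_t,x_{t-1},\dots,x_1$ in this order. By Lemma 2, each step gives a factor of at most
$$e^{\delta n/2}\mu(Y)^{3/4}+e^{-\eta n}\le e^{-\delta n/2}\tau .$$
Since also $e^{-n/2}\le e^{-\delta n/2}\tau$, inequality (17) yields
$$\mathbb P_0(\mathcal E')\le2\big(2e^{-\delta n/2}\big)^t .$$
Summing over the $e^{O(n^2\log n)}$ pairs $(\mathcal A,\mathcal B)$ proves the sampling property, with $\epsilon_0=\delta\zeta^2/100$.

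**Lemma 3:** For each $0<\delta\le\kappa/21$ there is $\epsilon_0>0$ such that, for all large $n$ and every Borel set $Y\subset\Sigma$,
$$\mathbb P_0\Big(G\text{ is typical and }Z_G(Y)\ge e^{\delta n}\mu(Y)^{3/4}+e^{-20\delta n}\Big)\le e^{-\epsilon_0n^3}.$$

### D. Lower bound for interactive protocols

Fix $0<\phi<1$. We bound the probability that a protocol for (2) and (3) outputs a unit vector $\hat a$ with $|\hat a^Ha_r|^2\ge\phi\|a_r\|^2$ for some $r$. Put $\delta=\min(\kappa/21,\phi/100)$, and take $\epsilon_0$ from Lemma 3.

*1) Reduction to two bilinear systems:* Draw $x=a\otimes b\sim\mu$. Given $x$, hand the sites independent matrices $G_1,G_2\sim\mathbb P_x$. The kernel of $G_j$ is distributed as the span of $x$ and $(n-1)^2$ Gaussian vectors.

Site $j$ adds $R_{2,j}-(n-1)^2$ private Gaussian vectors to this kernel. Both sites also add the same $R_1-1$ random rank-one vectors. The resulting subspaces have exactly the law of $(U_1,U_2)$. The shared components are exchangeable and $R_1\le2n$. It therefore suffices to prove that $|\hat a^Ha|^2\ge\phi$ has probability at most $e^{-2\delta n}$.

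The output site can announce a point of a $\sqrt\phi/2$-net close to $\hat a$, using $O_\phi(n)$ more bits. So we may assume that the output is determined by the transcript, and that success means squared correlation at least $\phi/4$. By averaging, we may also fix all the sites' randomness. Assume that the resulting deterministic protocol uses at most $L\le\epsilon_0n^3/2$ bits.

*2) One node of the protocol:* The inputs that reach a node $v$ of the protocol tree form a product $\mathcal R_{1,v}\times\mathcal R_{2,v}$. Define
$$p_{j,v}=\mathbb P_0(\mathcal R_{j,v})+2^{-L},\qquad f_{j,v}(x)=\mathbb P_x\big(G\in\mathcal R_{j,v},\ G\text{ typical},\ x\text{ good}\big).$$
At each depth there are at most $2^L$ nodes, and their products are disjoint. Hence
$$\sum_vp_{1,v}\,p_{2,v}\le4(L+1). \tag{18}$$

For a Borel set $Y$, formula (1) expresses $\int_Yf_{j,v}\,d\mu$ as the $\mathbb P_0$-integral of $Z_G(Y)$ over the typical matrices in $\mathcal R_{j,v}$. Split this integral according to whether $Z_G(Y)<\tau(Y)$. Lemma 3, Cauchy–Schwarz and Lemma 1(3) give
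$$\int_Yf_{j,v}\,d\mu\le\tau(Y)\,\mathbb P_0(\mathcal R_{j,v})+10n^2e^{-\epsilon_0n^3/2}\le\tau(Y)\,p_{j,v}. \tag{19}$$

Let $\Lambda=e^{8\delta n}$. Call $x$ *heavy for site $j$ at $v$* if $f_{j,v}(x)>\Lambda p_{j,v}$. Let $Y_{j,v}$ be the set of such points, and put $\omega=p_{j,v}^{-1}\int_{Y_{j,v}}f_{j,v}\,d\mu$. Then $\mu(Y_{j,v})\le\omega/\Lambda$, so (19) implies
$$\omega\le e^{-5\delta n}\omega^{3/4}+e^{-20\delta n}.$$
Thus $\omega\le4e^{-20\delta n}$, that is,
$$\int_{Y_{j,v}}f_{j,v}\,d\mu\le4e^{-20\delta n}p_{j,v}. \tag{20}$$

*3) The whole run:* By Lemma 1(2), except with probability $2e^{-\kappa n}$, both matrices are typical and $x$ is a good root of both. The joint probability of this event, of reaching $v$, and of $x\in Y$ is $\int_Yf_{1,v}f_{2,v}\,d\mu$.

No point is heavy at the initial node. Suppose that $x$ first becomes heavy at $v$. The last bit changed $f$ and $p$ only for the site that sent it, say site 1. So $x\in Y_{1,v}$, while still $f_{2,v}(x)\le\Lambda p_{2,v}$. By (18) and (20), such runs have total probability at most
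$$\sum_v\Lambda p_{2,v}\cdot4e^{-20\delta n}p_{1,v}\le16(L+1)e^{-12\delta n},$$
where the site labels are exchanged at nodes entered by a bit from site 2.

Now suppose that $x$ never becomes heavy. At the final node $v$ we have $f_{1,v}f_{2,v}\le\Lambda^2p_{1,v}p_{2,v}$. The output at $v$ is successful on a set of $\mu$-measure $(1-\phi/4)^{n-1}\le e^{-25\delta(n-1)}$. By (18), these runs succeed with total probability at most
$$4(L+1)\Lambda^2e^{-25\delta(n-1)}.$$

The three probabilities sum to less than $e^{-2\delta n}$. Taking $\epsilon=\epsilon_0/4$ leaves room for the announcement of the output, and we obtain the main result.

**Theorem 1:** For every $0<\phi<1$ there are $\epsilon,\delta>0$ and $n_0$ with the following property. Consider the Gaussian model (2), in which each site knows only its range, with $n\ge n_0$, any $R_1\ge1$, and $R_{2,1},R_{2,2}\ge(n-1)^2$. The unit vector $\hat a$ returned by any protocol with at most $\epsilon n^3$ bits satisfies
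$$\mathbb P\Big(\max_{1\le r\le R_1}\frac{|\hat a^Ha_r|^2}{\|a_r\|^2}\ge\phi\Big)\le e^{-\delta n}.$$
By symmetry the same holds for the columns of $B$.

The theorem limits both ways of distributing a method such as that of [1]. If each site reduces its data separately and sends a summary to a fusion center, the summaries need $\Omega(n^3)$ bits in total, however they are computed. If the sites iterate, exchanging $O(n^2)$ bits at a time (a slice at fixed precision), they need $\Omega(n)$ iterations. With $O(n)$ bits at a time (a pair of factors or their gradients), they need $\Omega(n^2)$ iterations. The bound persists when independent noise is added to the two orthonormal bases, since the sites could simulate that noise.

### E. A matching one-message protocol

Let $R_1=1$, assume (3), and suppose that $c_1+c_2\ge(2+\gamma)n$ with $0<\gamma\le1$. Fix an accuracy $0<\Delta<1$.

Site $j$ draws a uniformly random orthonormal basis $V_j$ of $U_j^\perp$. It also draws an independent $c_j\times c_j$ complex Wishart matrix $\Xi_j$ with $n^2-1$ degrees of freedom. By the polar decomposition, $G_j=\Xi_j^{1/2}V_j^H$ is distributed, given $x$, as a standard Gaussian matrix multiplied by $I-xx^H$.

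Site 1 rounds the real and imaginary parts of $G_1$ to a grid of step $\sigma<1$, independently and without bias, and sends the result. Except with probability $e^{-n}$, we have $\|G_1\|_F^2\le4n^3$. There are then at most $(C/\sigma)^{4n^3}$ possible messages, so $O(n^3\log(2/\sigma))$ bits suffice. In the exceptional case site 1 sends a failure symbol.

Let $G$ be $G_1$ stacked on $G_2$, and let $G+E$ be the version known to site 2. That site returns a minimizer $\hat x$ of $\|(G+E)x'\|$ over $x'\in\Sigma$. By the subgaussian net argument used for (4), except with probability $2e^{-n}$,
$$\max_{x'\in\Sigma}\|Gx'\|\le C\sqrt n,\qquad \max_{x'\in\Sigma}\|Ex'\|\le C\sigma\sqrt n .$$
Since $Gx=0$, it follows that $\|G\hat x\|\le C\sigma\sqrt n$.

Take $\sigma$-nets of the two spheres. They give at most $(3/\sigma)^{4n}$ product vectors. If $\sigma\le\Delta/4$ and $1-|x^H\hat x|^2>\Delta^2$, one of these vectors $x'$ satisfies
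$$1-|x^Hx'|^2\ge\Delta^2/4,\qquad \|Gx'\|\le C\sigma\sqrt n .$$
For fixed $x'$, the entries of $Gx'$ are independent Gaussians of variance $1-|x^Hx'|^2$. A union bound shows that such a vector exists with probability at most
$$(3/\sigma)^{4n}(C\sigma/\Delta)^{(4+2\gamma)n}.$$
This is below $e^{-n}$ when $\sigma=(\Delta/C')^{3/\gamma}$ for a large absolute constant $C'$. We record the outcome.

**Theorem 2:** Consider the model of Theorem 1 with $R_1=1$, $n$ large, and
$$R_{2,1}+R_{2,2}\le2n^2-2-(2+\gamma)n,\qquad 0<\gamma\le1. \tag{21}$$
For $0<\Delta<1$, one message of $O(\gamma^{-1}n^3\log(2/\Delta))$ bits lets site 2 find $\hat x\in\Sigma$ such that $|x^H\hat x|^2\ge1-\Delta^2$ with probability at least $1-4e^{-n}$. Here $x$ is the normalized shared component.

Table I collects the results. Between its first two rows, one additional unshared component raises the cost from zero to order $n^3$. This is also the order of the number of parameters of an entire range, which is $c_j(n^2-c_j)\le2n^3$.

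| Unshared components | Bits |
|---|---|
| $\min_jR_{2,j}<(n-1)^2$ | $0$ |
| $\min_jR_{2,j}\ge(n-1)^2$ | $\Omega(n^3)$ |
| $\min_jR_{2,j}\ge(n-1)^2$ and (21), with $\gamma$ fixed | $\Theta(n^3)$ |

TABLE I. Communication needed for one site to recover a single shared component to fixed accuracy, with unlimited local computation.

## IV. Conclusion

For one shared component in the Gaussian model with square slices, we showed that whenever coupling is needed for uniqueness, sites that know only their ranges must exchange $\Omega(n^3)$ bits. Under (21), this order is achieved by sending one quantized range, so interaction and more elaborate compression can save only a constant factor. The lower bound also holds for several shared components under (3), although we have not located the exact threshold in that case. We have not determined the cost in the last $o(n)$ ranks before the identifiability limit, nor treated sites that have statistical information about the mixing matrices.
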